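# On Recentering Randomized Methods for Nonlinear Inverse Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The randomized maximum a posteriori (RMAP) method draws approximate posterior samples by solving inverse problems whose data and prior mean have been perturbed. We determine its total variation error for smooth nonlinear problems, up to constant factors and a second-order remainder. The leading error is caused entirely by where the perturbations are centered. Moving the center halfway to the MAP fit and adding one explicit shift removes it. For effective dimension $p$ and curvature $\kappa$, the error falls from order $\kappa p$ to order $\kappa^2p^{3/2}$, with one optimization per sample and no weights or rejections. The misfit can simultaneously be sketched to $N\gg p^{3/2}$ terms, whatever the number of observations. Both thresholds are sharp. At noise variance $1/M$, the admissible number of parameters grows from $M^{1/2}$ to $M^{2/3}$. For underdetermined problems the bounds are uniform in the discretization and the noise level, including regimes where the Laplace approximation fails completely. Finally, iterating the method samples strongly nonlinear posteriors to any accuracy under a Poincaré inequality.

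**Keywords:** Randomization, Bayesian inversion, randomized maximum likelihood, sketching, total variation

## 1 Introduction

In many inverse problems governed by partial differential equations, a good deterministic solver is available long before the posterior can be explored by Markov chain Monte Carlo. It is then natural to use the solver as a sampler. The RMAP method, also called randomized maximum likelihood [2, 3, 4], adds a draw of the noise to the data, adds a centered draw of the prior to the prior mean, and computes the resulting MAP point. For a linear parameter-to-observable (PtO) map the output is an exact posterior sample. For a nonlinear map it is biased.

Wittmer, Krishnanunni, Nguyen and Bui-Thanh [1] placed RMAP, the randomized misfit approach (RMA) [5] and several other methods in one stochastic optimization framework. They proposed combining RMA with RMAP to accelerate uncertainty quantification. Their analysis concerns convergence to the MAP point, and all their additive perturbations have mean zero. It leaves open which distribution these methods sample when the PtO map is nonlinear, and whether a better randomization exists.

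The usual remedy for the bias is Metropolization or importance weighting, which involves a Jacobian determinant for each sample [4, 6, 7]. Less is known about unweighted samples. The closest work is that of Costantini [8], who expands their law to leading order in the noise and traces its discrepancy from the Laplace approximation to the residual-weighted Hessian. The link between the parametric bootstrap and Jeffreys' prior [9], and the use of that prior to correct point estimates [10], are classical. Convergence of sketched posteriors for a fixed problem is proved in [11].

Approximations built from derivatives at the MAP point are better understood. With $n$ parameters and noise variance $1/M$, the Laplace approximation requires $n^2\ll M$ in general [12, 13]. Katsevich and Katsevich [14] reach error $n^{j+1}/M^j$ for every $j$, using derivative tensors up to order $2j+1$. Their theory concerns posteriors that concentrate at a point. We do not enlarge its range of dimensions. Our subject is the optimization-based samplers, and our results also cover posteriors that concentrate on a curved set.

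*The main contribution of this paper* is a two-sided error estimate for these samplers, together with the correction that it dictates. Let $\hat u$ be the MAP point, $F$ the PtO map and $H(u)$ the Gauss–Newton Hessian. Before perturbing the prior mean $u_0$ and the data $d$, one should replace them by

$$
\frac{u_0+\hat u}{2}-v_*\quad\text{and}\quad \frac{d+F(\hat u)}{2}-F'(\hat u)v_*,\qquad
v_*:=\tfrac12H(\hat u)^{-1}\nabla\log\det H(\hat u).\tag{1}
$$

The vector $v_*$ is computed once, from first and second derivatives of $F$ at $\hat u$. To our knowledge, both this correction and the dimension-free estimates below are new. Section 2 proves the estimate, and Section 3 applies it to existing methods and shows that it is sharp. Sections 4 and 5 give global results.

## 2 A unified analysis of randomized samplers in tangent coordinates

We write $|\cdot|$ for the Euclidean norm, $|x|_A^2=x^TAx$, $\|\cdot\|$ for the operator norm of a matrix or multilinear map, and $\|\cdot\|_F$ for the Frobenius norm. The Hellinger distance is given by $d_H^2=\int(\sqrt{q_1}-\sqrt{q_2})^2$, so that $\mathrm{TV}\le d_H$ and $d_H^2\le\min(2\,\mathrm{TV},\mathrm{KL})$. The *width* of a set $S$ is $\mathbb E\sup_{x\in S}\langle\xi,x\rangle$, with $\xi$ standard Gaussian. Constants $c,C>0$ are absolute in Sections 2 and 3. Minimizers are chosen measurably.

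Let $u\in\mathbb R^n$ and $d\in\mathbb R^k$. The posterior is $\pi\propto e^{-J}$, where

$$
J(u)=\tfrac12|d-F(u)|^2_{\Sigma^{-1}}+\tfrac12|u-u_0|^2_{\Gamma^{-1}}.
$$

Let $\hat u$ minimize $J$, and define

$$
H(u)=\Gamma^{-1}+F'(u)^T\Sigma^{-1}F'(u),\qquad H=H(\hat u),\qquad R=I-H^{-1/2}\nabla^2J(\hat u)H^{-1/2}.
$$

For $\theta\in[0,1]$ and $v\in\mathbb R^n$, consider the centers

$$
u_c=\hat u+\theta(u_0-\hat u)-v,\qquad d_c=F(\hat u)+\theta(d-F(\hat u))-F'(\hat u)v.
$$

For each sample, draw independent $\sigma\sim\mathcal N(0,\Sigma)$, $\delta\sim\mathcal N(0,\Gamma)$ and $\varepsilon^1,\dots,\varepsilon^N\sim\mathcal N(0,\Sigma^{-1})$. Put $S_N=N^{-1}\sum_i\varepsilon^i(\varepsilon^i)^T$ and $S_\infty=\Sigma^{-1}$. The stochastic cost is

$$
\tilde J(u)=\tfrac12|F(u)-F(\hat u)|^2_{S_N}-(d_c+\sigma-F(\hat u))^T\Sigma^{-1}(F(u)-F(\hat u))+\tfrac12|u-u_c-\delta|^2_{\Gamma^{-1}}.\tag{2}
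$$

When $N=\infty$, this is the MAP cost for data $d_c+\sigma$ and prior mean $u_c+\delta$, up to a constant. When $N<\infty$, it involves only $N+1$ linear functionals of $F(u)$. Sketching the quadratic term alone is the idea of the Hessian sketch [15]. We call the choice $(\theta,v)=(\frac12,v_*)$, which is (1), the *recentered method*.

### 2.1 Tangent coordinates

Define

$$
G(u)=\begin{bmatrix}\Gamma^{-1/2}(u-\hat u)\\ \Sigma^{-1/2}(F(u)-F(\hat u))\end{bmatrix},\qquad
r=\begin{bmatrix}\Gamma^{-1/2}(u_0-\hat u)\\ \Sigma^{-1/2}(d-F(\hat u))\end{bmatrix},\qquad Q=G'(\hat u)H^{-1/2}.
$$

Then $J=\frac12|G-r|^2$, $Q^TQ=I$, and $Q^Tr=0$ by optimality. We use the coordinate $t(u)=Q^TG(u)$, which is also the one behind randomize-then-optimize [6]. Near $\hat u$,

$$
G(u(t))=Qt+f(t),\qquad Q^Tf=0,\quad f(0)=0,\quad f'(0)=0.
$$

The tensor $f''(0)$ is the intrinsic curvature of nonlinear regression [16]. Let $w(t)=\log|\det t'(u(t))|$, and let $P$ select the last $k$ coordinates of $\mathbb R^{n+k}$.

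**Assumption A$(\kappa,p)$.** Here $\kappa>0$ and $p\ge1$. There is a matrix $0\prec D\preceq I$ with $\operatorname{tr}D\le p$ such that $t$ is a diffeomorphism from a closed neighborhood $U$ of $\hat u$ onto $B=\{|t|_D\le8\sqrt p\}$. The map $F$ is $C^3$ on $U$, and the following hold.

1. The set $\mathcal T=\{\kappa^{1-j}f^{(j)}(t)[a_1,\dots,a_j]: j\in\{2,3\},\ t\in B,\ |a_i|_D\le1\}$ lies in the unit ball and has width at most $\sqrt p$. Also, $|\langle r,x\rangle|\le\sqrt p$ for $x\in\mathcal T$.
2. $|\nabla w(0)|\le\kappa p$, and $|\nabla w(t)-\nabla w(0)|\le\kappa^2p|t|_D$ on $B$.
3. If $N<\infty$, the set $\{PQa:|a|_D\le1\}$ lies in the unit ball and has width at most $\sqrt p$.

The condition on $r$ says that the residual correlates with the curvature no more than noise would. Neither $n$ nor $k$ appears. Section 4 verifies the assumption from bounds on $F$.

For a multilinear form $A$, let $\|A\|_D$ be its supremum over arguments with $|a_i|_D\le1$. For a matrix, $\|A\|\le\|A\|_D$ and $|At|\le\|A\|_D|t|_D$. We use three standard facts.

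- **(F1)** Let $\gamma_B$ be the normalized restriction to $B$ of a Gaussian with covariance at most $2I$. Then $\mathrm{KL}(q\|\gamma_B)\le\int_B|\nabla\log(q/\gamma_B)|^2q$ for positive $C^1$ densities $q$ on $B$ [17].
- **(F2)** Let $S=-S$ lie in the ball of radius $\varrho$. Then $\sup_S\langle\xi,x\rangle\le\operatorname{width}(S)+\varrho\sqrt{2p}$ with probability at least $1-e^{-p}$. For a standard Gaussian matrix $E$ with $N$ rows, $\sup_S\big||Ex|-\sqrt N|x|\big|\le C(\operatorname{width}(S)+\varrho\sqrt p)$ with probability at least $1-2e^{-p}$. An $L$-Lipschitz map multiplies widths by at most $L$ [18, 19].
- **(F3)** For covariances between $I/2$ and $2I$, the distance $\mathrm{TV}(\mathcal N(m_1,C_1),\mathcal N(m_2,C_2))$ is within constant factors of $\min(1,|m_1-m_2|+\|C_1-C_2\|_F)$ [20].

### 2.2 Non-asymptotic error analysis

The component of the perturbation normal to the graph of $F$ changes the Hessian of the cost at first order, and so does the sketch. The next result shows that these changes affect the law of the minimizer only at second order. Its proof first obtains a crude bound, and uses it to show that the minimizer carries little information about the random Hessian. The passage from information to conditional bias follows Russo and Zou [21].

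**Proposition 1 (Averaging a random Hessian).** *Let $0<\alpha\le1/8$, $|b|\le\alpha\sqrt p$ and $\zeta\sim\mathcal N(0,I)$. Let $g=g_\omega$ be a random $C^3$ function on $B$, with $\omega$ independent of $\zeta$ and $\nabla g(0)=0$. Put $A=g''(0)$, and let $\bar A$ be a fixed symmetric matrix with $\|\bar A\|_D\le\alpha$. Suppose that:*

*(a) for $\omega$ in a set $\mathcal G$ of probability at least $1-3e^{-p}$, we have $\|g''\|_D\le\alpha$ and $\|g'''\|_D\le\alpha^2/\sqrt p$ throughout $B$;*

*(b) $\log\mathbb E\exp(\lambda\,a^T(A-\bar A)a')\le\lambda^2\alpha^2/p$ whenever $|a|_D,|a'|_D\le1$ and $0\le\lambda\le p/\alpha$.*

*Then a minimizer $T$ of $\frac12|t-b-\zeta|^2+g(t)$ over $B$ satisfies*

$$
d_H(\operatorname{Law}T,\gamma)\le C(\alpha^2\sqrt p+e^{-p/2}),\qquad\gamma=\mathcal N(b,(I+2\bar A)^{-1}).
$$

*Proof.* We may assume $p\ge3$. Gaussian concentration and $\operatorname{tr}D\le p$ give $\gamma(B^c)\le e^{-p}$ and $\mathbb P(|\zeta|_D>3\sqrt p)\le e^{-p}$.

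*Step 1: the conditional density.* Fix $\omega\in\mathcal G$. The cost is strictly convex on $B$, and $|\nabla g|\le8\alpha\sqrt p$ there. If $|\zeta|_D\le3\sqrt p$, the map $t\mapsto b+\zeta-\nabla g(t)$ sends $B$ into its interior. It has a fixed point by Brouwer's theorem, and that point is $T$.

The map $\Psi(t)=t-b+\nabla g(t)$ is injective. Hence the law of $T$ given $\omega$ has density

$$
q_\omega(t)=(2\pi)^{-n/2}e^{-|\Psi(t)|^2/2}\det(I+g''(t))
$$

on the interior of $B$, with total mass at least $1-e^{-p}$.

*Step 2: its logarithmic gradient.* We have

$$
-\nabla\log q_\omega=(I+g'')(t-b+\nabla g)-\nabla\log\det(I+g'').
$$

By (a), each of $\nabla g-At$, $(g''-A)t$, $g''\nabla g$, $g''b$ and $\bar Ab$ has norm at most $C\alpha^2\sqrt p$. For a unit vector $a$, we can write $g'''[a,\cdot,\cdot]=D^{1/2}KD^{1/2}$ with $\|K\|\le\alpha^2/\sqrt p$. Therefore

$$
|\partial_a\log\det(I+g'')|\le2\|K\|\operatorname{tr}D\le2\alpha^2\sqrt p.
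$$

It follows that, uniformly on $B$,

$$
\nabla\log(q_\omega/\gamma)(t)=-2(A-\bar A)t+O(\alpha^2\sqrt p).\tag{3}
$$

The right side is $O(\alpha\sqrt p)$. By (F1), the normalized $q_\omega$ has relative entropy at most $C\alpha^2p$ with respect to $\gamma_B$.

*Step 3: the information in $T$.* Condition on the event that $\omega\in\mathcal G$ and $T$ is interior. This event has probability at least $1-4e^{-p}$. Let $q$ be the resulting density of $T$, and let $\mathbb P_t$ be the resulting law of $\omega$ given $T=t$. Write $\mathbb P_\omega$ for the original law of $\omega$.

Expand the relative entropy of the conditioned joint law with respect to $\mathbb P_\omega\otimes\gamma_B$ by the chain rule, in both orders. Together with Step 2, this gives

$$
\int\mathrm{KL}(\mathbb P_t\|\mathbb P_\omega)\,q(t)\,dt\le-\log(1-4e^{-p})+C\alpha^2p.\tag{4}
$$

Let $x=a^T(\mathbb E_tA-\bar A)a'\ge0$, where $|a|_D,|a'|_D\le1$. Since $x\le2\alpha$, the value $\lambda=xp/(2\alpha^2)$ is allowed in (b). The Donsker–Varadhan inequality gives $\lambda x\le\mathrm{KL}(\mathbb P_t\|\mathbb P_\omega)+\lambda^2\alpha^2/p$. Hence

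$$
\|\mathbb E_tA-\bar A\|_D^2\le\frac{4\alpha^2}{p}\,\mathrm{KL}(\mathbb P_t\|\mathbb P_\omega).\tag{5}
$$

*Step 4: the marginal law.* The functions $q_\omega$ and their gradients are bounded uniformly in $\omega\in\mathcal G$. Differentiating under the expectation gives $\nabla\log q(t)=\mathbb E_t\nabla\log q_\omega(t)$. Applying (F1) again, with (3)–(5), we obtain

$$
\mathrm{KL}(q\|\gamma_B)\le Cp\int\|\mathbb E_tA-\bar A\|_D^2\,q(t)\,dt+C\alpha^4p\le C(\alpha^4p+e^{-p}).
$$

Removing the conditioning and the restriction to $B$ costs at most $Ce^{-p/2}$ in Hellinger distance. ∎

**Theorem 2 (Sampling error of randomized nonlinear inverse problems).** *Suppose Assumption A$(\kappa,p)$ holds. Let $\theta\in[0,1]$ and $|v|_H\le\kappa p$, a range that includes $v_*$. Let $\mu_{\theta,v}$ be the law of a minimizer of (2) over $U$, and let $\pi_U$ be the posterior conditioned on $U$. Set*

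$$
e(\theta,v)=|v-v_*|_H+|2\theta-1|\,\|R\|_F,\qquad\rho=p^{3/2}\Big(\kappa^2+\frac1N\Big)+e^{-p/2}.
$$

*Then*

$$
c\min\{1,e(\theta,v)\}-C\rho\ \le\ \mathrm{TV}(\mu_{\theta,v},\pi_U)\ \le\ C\,e(\theta,v)+C\rho.
$$

*For the recentered method, $d_H(\mu_{1/2,v_*},\pi_U)\le C\rho$.*

*Proof.* Put $\alpha=C_0\sqrt{p(\kappa^2+1/N)}$, with $C_0$ a large constant. If $\alpha>1/8$, then $\rho\ge c$ and there is nothing to prove. We may therefore assume $\alpha\le1/8$, and in particular $\kappa\sqrt p\le1/8$ and $p\le N$. All distances are computed in the coordinate $t$.

*Step 1: identification of $R$ and $v_*$.* We have $J=\frac12|t|^2+\frac12|f-r|^2$, $t'(\hat u)=H^{1/2}$ and $\nabla J(\hat u)=0$. Thus $R=\langle r,f''(0)\rangle$, and $\|R\|_D\le\kappa\sqrt p$.

Next, $H(u)=t'(u)^T(I+f'^Tf')\,t'(u)$. Since $f'(0)=0$, this gives $\nabla w(0)=H^{1/2}v_*$. Put $b=-H^{1/2}v$ and $b_*=-H^{1/2}v_*$.

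*Step 2: the posterior.* Its density on $B$ is proportional to $e^{-V}$, where

$$
V=\tfrac12|t|^2+\tfrac12|f|^2-\langle r,f\rangle+w.
$$

Replace $\mathcal T$ by its closed convex hull, which has the same properties. Integration from $0$ gives

$$
f(t)\in32\kappa p\,\mathcal T,\qquad f'(t)a\in8\kappa\sqrt p\,\mathcal T\qquad(t\in B,\ |a|_D\le1).\tag{6}
$$

By (6) and Assumption A, each of $f'^Tf$, $f'^Tr-Rt$, $\nabla w+b_*$ and $Rb_*$ has norm at most $C\kappa^2p^{3/2}$. Thus $\nabla V=(I-R)(t-b_*)+O(\kappa^2p^{3/2})$. By (F1) and Gaussian concentration,

$$
d_H\big(\pi_U,\mathcal N(b_*,(I-R)^{-1})\big)\le C\rho.\tag{7}
$$

*Step 3: the sampler.* Let $\xi=(\Gamma^{-1/2}\delta,\Sigma^{-1/2}\sigma)$, and define the independent variables

$$
\zeta=Q^T\xi,\qquad\nu=\xi-Q\zeta,\qquad W=\Sigma^{1/2}S_N\Sigma^{1/2}-I.
$$

With $z(t)=P(Qt+f(t))$, the cost (2) equals $\frac12|t-b-\zeta|^2+g(t)$ up to a constant, where

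$$
g=\tfrac12|f|^2-\langle\theta r+\nu,f\rangle+\tfrac12z^TWz.
$$

Clearly $\nabla g(0)=0$. We verify the other hypotheses of Proposition 1 with $\omega=(\nu,W)$ and $\bar A=-\theta R$.

By (F2), $\sup_{\mathcal T}|\langle\nu,x\rangle|\le3\sqrt p$ with probability at least $1-e^{-p}$. On that event, (6) shows that the first two terms of $g$ have second derivatives $O(\kappa\sqrt p)$ and third derivatives $O(\kappa^2\sqrt p)$ in $\|\cdot\|_D$.

For the last term, let $\mathcal Z$ be the convex hull of $P\mathcal T$ and $\{PQa:|a|_D\le1\}$. It lies in the unit ball and has width at most $2\sqrt p$. By (F2) and polarization, with probability at least $1-2e^{-p}$,

$$
|x^TWy|\le C\sqrt{p/N}\qquad\text{for all }x,y\in\mathcal Z.
$$

On arguments with $|a_i|_D\le1$, the values of $z,z',z'',z'''$ lie in $C\sqrt p\,\mathcal Z$, $C\mathcal Z$, $\kappa\mathcal Z$ and $\kappa^2\mathcal Z$, respectively. The product rule bounds the second and third derivatives of $z^TWz$ by $C\sqrt{p/N}$ and $C\kappa\sqrt{p/N}$. This proves (a).

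For (b), note that

$$
a^T(A-\bar A)a'=-\langle\nu,f''(0)[a,a']\rangle+(PQa)^TW(PQa').
$$

The first term is Gaussian with variance at most $\kappa^2$. The second is independent of it. It is an average of $N$ independent centered products of two Gaussians, each of variance at most one. The logarithmic moment generating function is therefore at most $C\lambda^2(\kappa^2+1/N)$ for $0\le\lambda\le cN$. Since $p/\alpha\le N/C_0$, (b) follows.

Proposition 1 now gives

$$
d_H\big(\mu_{\theta,v},\mathcal N(b,(I-2\theta R)^{-1})\big)\le C\rho.\tag{8}
$$

The Gaussians in (7) and (8) coincide when $(\theta,v)=(\frac12,v_*)$. In general, (F3) shows that their distance is comparable to $\min\{1,e(\theta,v)\}$. ∎

The factor $\frac12$ has a simple origin. A perturbation of the Hessian enters the posterior covariance once. It enters the covariance of a perturbed minimizer twice, because that covariance contains two inverse Hessians.

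## 3 Consequences for randomized inverse methods

### 3.1 Randomized MAP approach

Standard RMAP is the case $(\theta,v,N)=(1,0,\infty)$. The parametric bootstrap around the MAP fit is the case $(0,0,\infty)$. Up to constants, truncation at one and the remainder $\rho$, both have error

$$
|v_*|_H+\|R\|_F\le2\kappa p.
$$

The left side can be evaluated at the MAP point before any sample is drawn. Its second term is the residual effect found in [8]. Its first term persists even when the residual vanishes. Theorem 2 also shows that, when $R\ne0$, (1) is the only center in our family for which the first-order error vanishes.

### 3.2 Combination with the randomized misfit approach

The RMA+RMAP method of [1] sketches the whole residual. With Gaussian sketches, this adds to the gradient at $\hat u$ a random term with covariance at least

$$
N^{-1}|d-F(\hat u)|^2_{\Sigma^{-1}}\,F'(\hat u)^T\Sigma^{-1}F'(\hat u).
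$$

In a heavily overdetermined problem the scalar factor is about $k/N$, which is large whenever the sketch compresses the data. The cost (2) has no such term. When its sketch is redrawn for every sample, Theorem 2 requires only $N\gg p^{3/2}$.

### 3.3 Sharpness of the remainder

**Proposition 3.** *Let $n=p\to\infty$, $\Gamma=I$, $\Sigma=I$, $u_0=0$ and $d=0$. The total variation error of the recentered method tends to one in each of the following cases:*

*(i) $F(u)=\kappa|u|^2/2$ and $N=\infty$, with $\kappa^2p\to0$ and $\kappa^2p^{3/2}\to\infty$;*

*(ii) $F(u)=u$, with $p/N\to0$ and $p^{3/2}/N\to\infty$.*

*Proof.* In both cases $\hat u=v_*=0$, $r=0$ and $w$ is constant. Assumption A holds with $D=I$, for arbitrary $\kappa$ in case (ii). The estimates below also show that the restriction to $U$ is immaterial.

(i) Let $X=|u|^2$. Under the posterior, integration by parts gives $\mathbb E[X+\kappa^2X^2/2]=p$. Since $\nabla^2J\succeq I$, the Poincaré inequality gives $\operatorname{Var}X\le4p$. Hence

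$$
X=p-(\tfrac12+o_{\mathbb P}(1))\kappa^2p^2.
$$

The sampler satisfies $|\delta|^2=X(1+\kappa^2X/2-\kappa\sigma)^2$. Both $\sqrt p$ and $\kappa p$ are $o(\kappa^2p^2)$, so under the sampler $X=p-(1+o_{\mathbb P}(1))\kappa^2p^2$. Thus $X$ separates the two laws.

(ii) Under the posterior, $|t|^2=p+O_{\mathbb P}(\sqrt p)$. The sampler is $T=(I+W/2)^{-1}\zeta$. The centered Wishart matrix $W$ satisfies $\|W\|=o_{\mathbb P}(1)$, $\operatorname{tr}W=o_{\mathbb P}(1)$ and $\operatorname{tr}W^2=(1+o_{\mathbb P}(1))p^2/N$. Therefore

$$
|T|^2=\operatorname{tr}(I+W/2)^{-2}+O_{\mathbb P}(\sqrt p)=p+(\tfrac34+o_{\mathbb P}(1))\,p^2/N,
$$

which again separates the laws. ∎

## 4 Two classes of nonlinear problems

We now verify Assumption A and pass to the full posterior and to global minimizers. From here on, constants may depend on a parameter $L\ge1$ and on nothing else.

### 4.1 Many observations

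**Corollary 4.** *Let $\Gamma=I$, $u_0=0$ and $\Sigma=I/M$, with $M\ge2$. Suppose that $F\in C^4$, that $\|F^{(j)}\|\le L$ for $1\le j\le4$, and that $|F(u)-F(u')|\ge|u-u'|/L$. Let $d=F(u^\dagger)+\eta/\sqrt M$, where $|u^\dagger|\le L\sqrt n$ and $\eta\sim\mathcal N(0,I)$. Put $\bar n=n+\log M$.*

*With probability at least $1-C/M$ over $\eta$, the recentered method with $N=\infty$ and global minimization has law $\mu$ satisfying*

$$
\mathrm{TV}(\mu,\pi)\le C\,\bar n^{3/2}/M.
$$

*For $N<\infty$ and minimization over $U$, the bound is $C\bar n^{3/2}(1/M+1/N)$.*

*In contrast, there are problems in this class, with $L$ absolute, for which the error of standard RMAP tends to one whenever $M^{1/2}\ll n\ll M^{2/3}$.*

*Proof.* We may assume that $\bar n/M$ is smaller than a suitable constant. We take $D=I$ and $p=C_1\bar n$, with $C_1$ large.

*Localization.* Fix $u'$ and write $\Delta(u)=G(u)-G(u')$. Then $|\Delta(u)|$ is comparable to $\sqrt M|u-u'|$, and $G$ is $C\sqrt M$-Lipschitz. By (F2), the set $\{\pm\Delta(u):|\Delta(u)|\le\varrho\}$ has width at most $C\varrho\sqrt n$. Gaussian concentration and a union bound over dyadic $\varrho\ge C\sqrt{\bar n}$ show that, with probability at least $1-C/M$,

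$$
|\langle\xi,\Delta(u)\rangle|\le|\Delta(u)|^2/32+C\bar n\qquad\text{for all }u.\tag{9}
$$

The same holds with $(0,\eta)$ in place of $\xi$ and $u'=u^\dagger$, since $\Delta$ is then deterministic.

We have $r-G(u^\dagger)=(-u^\dagger,\eta)$. Hence (9) and $J(\hat u)\le J(u^\dagger)$ give $|G(u^\dagger)|^2\le C\bar n$. A second use of (9) gives $|\langle r,G(u)\rangle|\le|G(u)|^2/4+C\bar n$. Consequently

$$
\tfrac14|G|^2-C\bar n\le J-J(\hat u)\le|G|^2+C\bar n.
$$

Comparison of Gaussian integrals yields $\pi(\sqrt M|u-\hat u|>C\sqrt{\bar n})\le1/M$.

*Assumption A.* The map $u\mapsto t(u)/\sqrt M$ has bounded derivatives, and its derivative at $\hat u$ has bounded inverse. The inverse function theorem provides an inverse on a ball of radius $c$, with bounded derivatives. Thus the chart exists, $U$ contains $\{\sqrt M|u-\hat u|\le c\sqrt p\}$, and $\|\partial_t^ju\|\le CM^{-j/2}$ for $j\le3$. The first two derivatives of $w$ are traces of $n\times n$ matrices, and are $O(n/\sqrt M)$ and $O(n/M)$.

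Let $\mathcal S$ be the deterministic set of vectors $M^{-1/2}G^{(i)}(u)[a_1,\dots,a_i]$ with $1\le i\le3$, $|u-u^\dagger|\le1$ and $|a_l|\le1$. It is bounded. It consists of Lipschitz images of bounded subsets of $\mathbb R^{4n}$, so its width is at most $C\sqrt n$. For $\kappa=C/\sqrt M$, the chain rule places $\mathcal T$ in the unit ball and in the convex hull of $\mathcal S$.

Finally, $|r-(0,\eta)|\le C\sqrt{\bar n}$. Hence (F2) gives $\sup_{\mathcal S}|\langle r,x\rangle|\le C\sqrt{\bar n}$ with probability at least $1-1/M$. Conditions 1 and 2 follow, and condition 3 holds because $n\le p$.

*Conclusion.* Let $N=\infty$ and $v\in\{0,v_*\}$, so that $|b|\le C\sqrt n$. Applying (9) at $u'=\hat u$ gives

$$
\tilde J-\tilde J(\hat u)=\tfrac12|G|^2-\langle\theta r+Qb+\xi,G\rangle\ge\tfrac18|G|^2-C\bar n.
$$

For $C_1$ large, the global minimizer therefore lies in $U$ with probability at least $1-C/M$, and $\pi(U^c)\le1/M$. Theorem 2 gives the upper bounds.

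*Failure of standard RMAP.* Take $u^\dagger=0$ and $F(u)=u+a\,u_1\chi(|u|^2)u$. Here $\chi$ is a smooth compactly supported function equal to one on $[0,1]$, and $a>0$ is a small absolute constant. Since $|\hat u|\to0$, we have $MH^{-1}F'(\hat u)^T=I+o(1)$ in operator norm and $\partial_1F'(\hat u)=a(I+e_1e_1^T)$. Thus

$$
\tfrac12\partial_1\log\det H(\hat u)=(1+o(1))\,an.
$$

It follows that $|b_*|\ge cn/\sqrt M\to\infty$, while $\rho\to0$. The Gaussians in (7) and (8) become mutually singular. ∎

### 4.2 Few observations and arbitrarily small noise

**Corollary 5.** *Let $\Gamma=\tau^2\Gamma_0$ and $\Sigma=\tau^2s^2I$, where $0<\tau\le\frac12$, $0<s\le1$, $\Gamma_0\preceq I$, $\operatorname{tr}\Gamma_0\le L$ and $k\le L$. Let $F$ be continuous, and $C^3$ on the unit ball around $u_0$. Suppose that on this ball*

$$
\|F^{(j)}(u)\|\le L\quad(1\le j\le3),\qquad F'(u)\Gamma_0F'(u)^T\succeq I/L.\tag{10}
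$$

*Let $\ell\ge\sqrt{\log(1/\tau)}$ and $|d-F(u_0)|\le L\tau\ell$. Then the recentered method with $N=\infty$ and global minimization has law $\mu$ satisfying*

$$
d_H^2(\mu,\pi)\le C\tau^4\ell^6+C\,\pi(|u-u_0|>L\tau\ell).
$$

*The constant is independent of $n$ and $s$.*

*Proof.* We may assume that $\tau\ell$ is small, and hence that $\ell\ge1$.

*Localization.* Suppose $(u',y)$ is within $O(\tau\ell)$ of $(u_0,F(u_0))$. Apply the inverse function theorem to $x\mapsto F(u'+\Gamma_0F'(u')^Tx)$ on $\mathbb R^k$. It gives a point $u$ with $F(u)=y$ and $|u-u'|_{\Gamma^{-1}}=O(\ell)$. The MAP cost with prior mean $u'$ and data $y$ therefore has minimum $O(\ell^2)$, and all its minimizers lie within $O(\tau\ell)$ of $u_0$. In particular, $|r|\le C\ell$ and $|\hat u-u_0|\le C\tau\ell$.

*Assumption A.* Write $x=u-\hat u$ and $F(u)-F(\hat u)=F'(\hat u)x+\varphi(x)$. The matrix

$$
\mathsf A=\big[F'(\hat u)\Gamma_0^{1/2},\ -sI\big]
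$$

has kernel $\operatorname{range}Q$, and $\mathsf AG=-\varphi(x)/\tau$. By (10), its pseudoinverse $\mathsf A^+$ is bounded uniformly in $s$. Let $Q_1$ be the upper block of $Q$, which is invertible. Let $K=\Gamma_0F'(\hat u)^T(\mathsf A\mathsf A^T)^{-1}$, which is bounded. The identity $G=Qt+f$ gives

$$
f=-\tau^{-1}\mathsf A^+\varphi(x),\qquad x+K\varphi(x)=\tau\Gamma_0^{1/2}Q_1t,\qquad w=\text{const}+\log\det(I_k+\varphi'(x)K).
$$

The map $x\mapsto x+K\varphi(x)$ has an inverse on a ball of radius $c$, with three bounded derivatives. Take $D=Q_1^T\Gamma_0Q_1$. Then $|f^{(j)}[a_1,\dots,a_j]|\le C\tau^{j-1}\prod_i|a_i|_D$ for $j=2,3$, and $\|w^{(j)}\|_D\le C\tau^j$ for $j=1,2$.

The values of $f$ lie in a space of dimension $k$, which bounds the width of $\mathcal T$. Thus Assumption A holds with $\kappa=C\tau$ and $p=C_1\ell^2$. Moreover, $U$ contains $\{|u-\hat u|\le4\tau\sqrt p\}$.

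*Conclusion.* We have $|v_*|\le\tau|v_*|_H\le C\tau^2$. Also $|\delta|+|\sigma|\le C\tau\ell$ outside probability $\tau^4$. For $C_1$ large, the localization step places the perturbed global minimizer in $U$, and $U$ contains $\{|u-u_0|\le L\tau\ell\}$. Theorem 2 completes the proof. ∎

When the data are drawn from the prior predictive distribution, the last term in Corollary 5 averages to a Gaussian tail of the prior. Enlarging $L$ if necessary, we get

$$
\mathbb E_d\,\mathrm{TV}(\mu,\pi)\le C\tau^2\log^{3/2}(1/\tau)
$$

uniformly in $n$ and $s$. The Laplace approximation has no such bound. For $F(u)=u_1+u_2^2$, with $\tau$ fixed and $s\to0$, the posterior concentrates along a parabola and the Laplace approximation along a line. Their total variation distance tends to one.

## 5 Recenter, randomize, then iterate

The preceding results are useful when the curvature is small. Second-order accuracy allows this restriction to be removed by iteration.

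Let $\Gamma=\Gamma_0$ and $\Sigma=s^2I$, and choose a step size $\tau\in(0,\frac12]$. Given the current state $u$, draw $\delta\sim\mathcal N(0,\Gamma)$ and $\sigma\sim\mathcal N(0,\Sigma)$, and set

$$
u_0'=\tau^2u_0+(1-\tau^2)u+\tau\sqrt{1-\tau^2}\,\delta,\qquad
d'=\tau^2d+(1-\tau^2)F(u)+\tau\sqrt{1-\tau^2}\,\sigma.
$$

The next state is one recentered sample, with $N=\infty$, for the problem with prior $\mathcal N(u_0',\tau^2\Gamma)$, data $d'$ and noise covariance $\tau^2\Sigma$. Each step uses two global MAP solves and one evaluation of $v_*$.

**Theorem 6 (Strongly nonlinear problems).** *Let $s,k,\Gamma_0$ be as in Corollary 5, and let $F\in C^3$ satisfy (10) everywhere. Suppose $|d-F(u_0)|\le L$ and $\mathbb E_\pi\exp(|u-u_0|^2/L)\le L$. Assume that, for some $\lambda\in(0,1]$, the posterior satisfies the Poincaré inequality*

$$
\lambda\operatorname{Var}_\pi\psi\le\mathbb E_\pi|\nabla\psi(u)|^2_{H(u)^{-1}}\qquad\text{for all bounded }\psi\in C^1.\tag{11}
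$$

*If the initial law is at most $\beta\pi$, then the law $\mu_m$ after $m$ steps satisfies*

$$
\mathrm{TV}(\mu_m,\pi)\le\sqrt\beta\,e^{-\lambda\tau^2m}+C\sqrt m\,\tau^2\log^{3/2}(\beta/\tau).
$$

*Hence accuracy $\epsilon$ is reached with $\lambda^{-2}\epsilon^{-2}\operatorname{polylog}(\beta/(\lambda\epsilon))$ MAP solves, with no further dependence on $n$ or $s$.*

*Proof.* *Step 1: the ideal chain.* Suppose $u\sim\pi$. Completing the square shows that the law of $u$ given $(u_0',d')$ is exactly the posterior $\pi'$ of the auxiliary problem. Drawing the next state from $\pi'$ therefore gives a Gibbs sampler for $\pi$.

The pair $(u_0',d')$ is an invertible affine image of $Y_h=G(u)+\sqrt h\,\xi$, where $h=\tau^2/(1-\tau^2)$. The ideal chain is thus the proximal sampler [22] for the law of $G(u)$. We recall the heat flow argument of [23], which does not require that law to have a density.

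By (11), the law of $G(u)$ has Poincaré constant at most $1/\lambda$, because $G'(u)H(u)^{-1}G'(u)^T$ is an orthogonal projection. The law of $Y_h$ then has Poincaré constant at most $1/\lambda+h$. For bounded $\psi$, let $\psi_h(Y_h)=\mathbb E[\psi(u)\mid Y_h]$. The heat equation gives, for $h>0$,

$$
\frac{d}{dh}\operatorname{Var}\psi_h=-\mathbb E|\nabla\psi_h|^2\le-\frac{\operatorname{Var}\psi_h}{1/\lambda+h}.
$$

Hence $\operatorname{Var}\psi_h\le\operatorname{Var}\psi/(1+\lambda h)$. The transition operator is this conditional expectation followed by its adjoint. Its norm on centered functions is therefore at most $(1+\lambda h)^{-1}\le1-\lambda\tau^2$. This gives the first term of the bound.

*Step 2: the error of one step.* Put $\ell^2=\log(\beta/\tau)$. In stationarity, $|u-u_0|+|\delta|+|\sigma|\le C\ell$ outside probability $Ce^{-4\ell^2}$. On that event,

$$
|u-u_0'|+|d'-F(u_0')|\le C\tau\ell.
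$$

Apply Corollary 5 to the auxiliary problem, with a larger $L$. Since $u$ has conditional law $\pi'$, the tail term there has stationary mean at most $Ce^{-4\ell^2}$.

The squared Hellinger error $h_i^2$ of step $i$ is thus at most $C\tau^4\ell^6$ plus a nonnegative function of $(u_0',d')$ with stationary mean at most $Ce^{-4\ell^2}$. Every marginal of the ideal chain is at most $\beta$ times the stationary one. Along that chain, therefore,

$$
S:=\mathbb E\sum_{i=1}^mh_i^2\le Cm\tau^4\ell^6.
$$

*Step 3: accumulation of errors.* We use the standard Hellinger process argument [24]. Let $Z_i$ be the density of the absolutely continuous part of the implemented $i$th draw with respect to the ideal one. Under the ideal chain, $\sqrt{Z_i}-1$ has conditional mean $-h_i^2/2$ and conditional second moment at most $h_i^2$.

Let $\Lambda_j=\prod_{i\le j}\sqrt{Z_i}$. Let $\Lambda_*$ be its value at the first time that $|\Lambda_j-1|\ge\frac12$, or at time $m$ if that comes first. Separating the martingale part from the drift gives

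$$
\mathbb E|\Lambda_*-1|\le\tfrac32(\sqrt S+S/2).
$$

The total variation distance between the two path laws is $\mathbb E(1-\Lambda_m^2)_+\le4\,\mathbb E|\Lambda_*-1|$. As it is also at most one, it is at most $C\sqrt S$. This gives the second term.

For the last assertion, take $m$ of order $\log(\beta/\epsilon)/(\lambda\tau^2)$, and take $\tau^2$ equal to $\lambda\epsilon^2$ divided by logarithmic factors. ∎

Recentering is essential to this argument. A first-order error of size $\tau$ per step would accumulate to order one over the $\tau^{-2}$ steps needed for mixing.

Inequality (11) holds with $\lambda=1$ for every linear problem, and it does not require weak nonlinearity. For example, take $F(u)=u_1+a\sin u_2$, $u_0=0$, and $\Gamma_0$ diagonal with its first two entries equal to one. Under the posterior, the law of $u_2$ is a bounded perturbation of a Gaussian, and

$$
u_1=\frac{d-a\sin u_2}{1+s^2}+\frac{s\,z}{\sqrt{1+s^2}}
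$$

with $z$ an independent standard Gaussian. The vector $G$ is a Lipschitz function of $z$, $u_2$ and the remaining whitened coordinates, uniformly in $s$ and $n$. Hence (11) holds with $\lambda$ depending only on $a$ and $d$.

## 6 Conclusions

For smooth nonlinear problems, the first-order sampling error of RMAP has two parts. The method counts the residual twice, and it omits the variation of the Gauss–Newton determinant. Both parts are removed by giving the perturbations the nonzero means prescribed by (1). The resulting method is accurate while $\kappa^2p^{3/2}$ and $p^{3/2}/N$ are small, and these thresholds cannot be improved for it in general. Iterating it reaches any accuracy for a class of strongly nonlinear problems.

Some limitations remain. The results count exact MAP solves and do not bound the cost of finding a global minimizer. The sketched method is analyzed within the region $U$, and Theorem 6 requires a warm start and a Poincaré inequality. We have not treated randomization of the prior covariance, and a numerical study is left for future work.
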